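# On the Value of Sampling Steps in Following the Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit setting an online algorithm repeatedly picks one of $m$ experts and sees the cost of that expert only. The algorithm of Kujala and Elomaa [1] follows the perturbed leader of its cost estimates, except on occasional *sampling steps*, on which it picks an expert at random. They proved a regret of $O(\sqrt T)$ over $T$ rounds for the double exponential perturbation, but could not handle the uniform one. Later analyses dropped the sampling steps, and Li and Tewari [2] obtained $O(T^{2/3})$ for the uniform perturbation without them.

In this paper we ask whether the sampling steps can improve the order of the regret. We show that they can, and determine by how much. For every fixed $m\ge2$, the optimally tuned algorithm with the uniform perturbation has regret $\Theta(T^{6/11})$ against an oblivious adversary. The upper bound holds for every bounded perturbation density with a finite mean. We also find the exact exponent for all bounded beta densities. The improvement arises because the noise of the estimates hides the state of the algorithm from the adversary. If the sampling steps are removed, or if the adversary is adaptive, then the uniform perturbation has regret $\Omega(T^{3/5})$ under every tuning.

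## 1 Introduction

A *bandit algorithm* learns about a decision only by making it. A simple way to keep learning about all decisions is to reserve a small fraction of the rounds for random choices. These rounds are costly, and one would like to know whether they help the algorithm or merely its analysis.

We study this question for the *Follow the Perturbed Leader* (FPL) algorithm of Hannan [3] and Kalai and Vempala [4]. There are $m\ge2$ experts. In round $t\in\{1,\dots,T\}$ the algorithm chooses an expert $i_t$, and it pays and observes the coordinate $c_t(i_t)$ of a cost vector $c_t\in[0,1]^m$. We write $c_{1:t}=c_1+\dots+c_t$. An *oblivious* adversary fixes all cost vectors beforehand, and the *regret* is then

$$\mathbb E\sum_{t=1}^T c_t(i_t)-\min_i c_{1:T}(i).$$

An *adaptive* adversary may let $c_t$ depend on $i_1,\dots,i_{t-1}$.

The bandit FPL of Kujala and Elomaa [1] has two parameters. With probability $\gamma$ it takes a sampling step. Otherwise it adds independent perturbations of scale $1/\epsilon$ to its cumulative cost estimates and chooses the smallest. With the double exponential distribution its regret is $O(\sqrt{Tm\ln m})$. Kujala and Elomaa remark that their analysis breaks down at small selection probabilities if the perturbation is uniform, as it was in Hannan's original algorithm.

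Poland [5] obtained a similar bound with exponential perturbations. Abernethy, Lee, and Tewari [6] treated perturbations with a bounded hazard rate. Honda et al. [7] and Lee et al. [8] reached the optimal $O(\sqrt{mT})$ with Fréchet-type perturbations. Li and Tewari [2] returned to the uniform distribution and proved a bound of $O((mT)^{2/3})$, which is the best published bound for it that we know of. They also showed that the regret is $o(T)$ for every bounded density with bounded support.

The algorithms in [2, 6–8] take no sampling steps. For exponential weights, Neu [9] showed that such steps are unnecessary even for high-probability bounds. Thus, one might expect that in the expert setting with nonnegative costs nothing is lost by putting $\gamma=0$.

We show that this is false. Fix $m$ and let the perturbation be uniform. For $m/T\le\gamma\le1/2$ and $1/T\le\epsilon\le\sqrt{m/(\gamma T)}$, we prove that the worst-case regret against an oblivious adversary is

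$$\Theta\left(\frac1\epsilon+\gamma T+\frac{\epsilon^{2/3}\,T}{(\gamma T)^{1/6}}\right).\tag{1}$$

The last term *decreases* with the amount of sampling. The minimum of (1) is of the order $T^{6/11}$, and no parameters outside this range do better. Table 1 compares our results with the earlier ones.

**Table 1.** Regret of the bandit FPL as a function of $T$ for a fixed number of experts. Upper bounds are for tuned parameters. Lower bounds hold for every tuning.

| Paper | Perturbation | Sampling | Adversary | Regret |
|---|---|---|---|---|
| Kujala and Elomaa [1] | Double exponential | Yes | Oblivious | $O(\sqrt T)$ |
| Li and Tewari [2] | Uniform | No | Oblivious | $O(T^{2/3})$ |
| | Bounded density and support | No | Oblivious | $o(T)$ |
| This paper | Bounded density, finite mean | Yes | Oblivious | $O(T^{6/11})$ |
| | Uniform | Yes | Oblivious | $\Theta(T^{6/11})$ |
| | Beta$(\alpha,\beta)$, $\alpha,\beta\ge1$, $k=\alpha+\beta$ | Yes | Oblivious | $\Theta(T^{(2k+2)/(4k+3)})$ |
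| | Uniform | No | Oblivious | $\Omega(T^{3/5})$ |
| | Uniform | Yes | Adaptive | $\Omega(T^{3/5})$ |

The intuition is as follows. The algorithm is least stable when an expert is almost, but not quite, too far behind the leader to be selected. Without sampling, the estimate of an expert stops growing once it crosses this edge, so it drifts back. With sampling, the estimate keeps making large random jumps. An oblivious adversary cannot see these jumps, and so cannot hold the estimate very close to the edge.

To make this precise we compare two independent runs of the algorithm. The expected distance between two independent copies of a random variable was used as a potential, under the name *spread*, by Paterson et al. [10] in their solution of the overhang problem. The inequality we derive from it is a discrete relative of Krylov's occupation estimate for diffusions [11, Chapter 2], which suggested the exponent. Accumulated noise has also been used to stabilize the leader under full information, by Devroye et al. [12] and van Erven et al. [13]. There the noise is added on purpose and is independent across rounds. Here it is the estimation error, and its law depends on the history.

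Section 2 describes the algorithm and bounds the concentration of its estimates. In Section 3 we turn this into an upper bound for the regret. Section 4 gives the matching lower bound, and Section 4.1 treats the adaptive adversary.

## 2 The Spread of an Unbiased Cost Estimate

Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates with a common density $f$, distribution function $F$, and a finite mean. We write $\bar F=1-F$. For $b\in\mathbb R^m$, let $M(b)$ be the unit vector $e_i$ of a smallest coordinate of $b$, and let

$$q_i(b)=\mathbb P\big(M(b+Z)=e_i\big),\qquad q(b)=(q_1(b),\dots,q_m(b)).$$

Table 2 gives the algorithm of [1] in the expert setting. As there, the exact selection probabilities are used in the estimates. The parameters may depend on $T$ and $m$, but they stay fixed during a run.

**Table 2.** The bandit FPL with parameters $\epsilon>0$ and $\gamma\in[0,1]$.

> In round $t$, let $b_t=\epsilon\,\hat c_{1:t-1}$, where $b_1=0$.
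>
> 1. With probability $\gamma$, draw $i_t$ uniformly (a sampling step). Otherwise, draw a fresh $Z$ and choose the expert $M(b_t+Z)$. In all, expert $i$ has probability $p_t(i)=\gamma/m+(1-\gamma)q_i(b_t)$.
> 2. Observe $c_t(i_t)$ and put $\hat c_t=\big(c_t(i_t)/p_t(i_t)\big)\,e_{i_t}$.

Two quantities recur throughout:

$$N=\frac{\gamma T}{m},\qquad J_t(i)=\frac{\epsilon\,c_t(i)}{p_t(i)}.$$

The first is the expected number of sampling steps per expert. The second is the jump that $b_t(i)$ makes if expert $i$ is chosen. We write $\mathbb E_t$ for expectation given the rounds before $t$, and $x^+=\max\{x,0\}$.

In this section and the next, the adversary is oblivious and $\gamma>0$. Fix two experts $i\ne j$. Let $Y_t=b_t(i)-b_t(j)$ and $X_t=Y_{t+1}-Y_t$. Then

$$\mathbb E_tX_t=d_t:=\epsilon\big(c_t(i)-c_t(j)\big),\qquad \mathbb E_tX_t^2\le\frac{\epsilon^2}{p_t(i)}+\frac{\epsilon^2}{p_t(j)}\le\frac{2\epsilon^2T}{N}.\tag{2}$$

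Note that $d_t$ is not random.

We classify the states of the algorithm by locating $Y_t$ to within the length of the next jump. For $h\in\{2^a:a\in\mathbb Z\}$ and $l\in\mathbb Z$, define the *cell*

$$A_t(h,l)=\big\{\,p_t(i)\le1/4,\quad 2h\le J_t(i)<4h,\quad lh\le Y_t<(l+1)h\,\big\}.$$

For each $t$ these events are disjoint. The following lemma limits how well the adversary can predict the cell, on all scales $h$ at once.

**Lemma 1.** *For every sequence of cost vectors,*

$$\sum_{t=1}^Tc_t(i)\sum_{h,l}\mathbb P\big(A_t(h,l)\big)^2\le\frac{8T}{\sqrt N}.$$

*Proof.* Run the algorithm a second time, independently, on the same costs. Let $Y'_t$ be the counterpart of $Y_t$, and let $\mathbb E_t$ now condition on the past of both runs. By (2), $D_t=Y_t-Y_t'$ is a martingale with $D_1=0$ and $\mathbb ED_{T+1}^2\le4\epsilon^2T^2/N$. Hence

$$\mathbb ED_{T+1}^+=\tfrac12\,\mathbb E|D_{T+1}|\le\epsilon T/\sqrt N.\tag{3}$$

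Apply Jensen's inequality first to the step of the second run and then to that of the first. This gives

$$\mathbb E_tD_{t+1}^+\ \ge\ \mathbb E_t(D_t+X_t-d_t)^+\ \ge\ D_t^+.\tag{4}$$

Suppose that both runs are in the same cell and $Y_t\le Y'_t$. Let $J=J_t(i)$ be the jump in the first run. Then $-J/2\le D_t\le0$ and $d_t\le\epsilon c_t(i)=p_t(i)J\le J/4$. With probability $p_t(i)$ the first run chooses expert $i$, in which case $X_t=J$. So the middle term of (4) is at least $p_t(i)J/4=\epsilon c_t(i)/4$, while $D_t^+=0$.

By independence and symmetry, this situation has probability at least $\frac12\sum_{h,l}\mathbb P(A_t(h,l))^2$. Therefore

$$\mathbb ED_{t+1}^+-\mathbb ED_t^+\ge\frac{\epsilon\,c_t(i)}8\sum_{h,l}\mathbb P\big(A_t(h,l)\big)^2.$$

Summing over $t$ and using (3) completes the proof. ∎

## 3 An Upper Bound for Bounded Perturbation Densities

For $\alpha,\beta\ge1$, we say that the density $f$ is of *type* $(\alpha,\beta)$ if, almost everywhere,

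$$f\le F^{1-1/\alpha}\qquad\text{and}\qquad f\le\bar F^{\,1-1/\beta}.\tag{5}$$

We put $k=\alpha+\beta$. Type $(1,1)$ just means that $f\le1$, and every other type implies this.

Constant factors in (5) are immaterial. They can be removed by multiplying $Z$ and $\epsilon$ by the same constant, which does not change the algorithm. After such a rescaling, every bounded density is of type $(1,1)$, and the beta density, proportional to $z^{\alpha-1}(1-z)^{\beta-1}$ on $[0,1]$, is of type $(\alpha,\beta)$.

We need two lemmas. The first is the standard reduction of the regret to changes of the leader; compare [2, 4, 6]. Let $B=\mathbb E(Z_1-\min_iZ_i)$, and let

$$w_{ij}(b,J)=\mathbb P\big(M(b+Z)=e_i\ \text{ and }\ b(j)+Z_j\le b(i)+Z_i+J\big)$$

be the probability that expert $i$ leads and expert $j$ is within $J$ of it.

**Lemma 2.** *The regret is at most*

$$\frac B\epsilon+\gamma T+\sum_{i\ne j}\sum_{t=1}^Tc_t(i)\,\mathbb E\,w_{ij}\big(b_t,J_t(i)\big),$$

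*where the first sum is over ordered pairs.*

*Proof.* The be-the-leader inequality of Kalai and Vempala [4] states that $\sum_{t=0}^TM(a_{0:t})\cdot a_t\le\min_ia_{0:T}(i)$ for all vectors $a_0,\dots,a_T$. Apply it with $a_t=\hat c_t$ for $t\ge1$ and $a_0=Z/\epsilon$, where $Z$ is independent of the run. Since the estimates are unbiased, we get

$$\mathbb E\sum_{t=1}^T\hat c_t\cdot q(b_{t+1})\le\min_ic_{1:T}(i)+B/\epsilon.$$

The expected cost of the algorithm in round $t$ is at most $\gamma+\mathbb E\big(\hat c_t\cdot q(b_t)\big)$. Finally,

$$\mathbb E_t\Big(\hat c_t\cdot\big(q(b_t)-q(b_{t+1})\big)\Big)=\sum_ic_t(i)\Big(q_i(b_t)-q_i\big(b_t+J_t(i)e_i\big)\Big).$$

By the union bound, the difference in the $i$th term is at most $\sum_{j\ne i}w_{ij}(b_t,J_t(i))$. ∎

The probability $w_{ij}$ depends on all coordinates of $b$, whereas Lemma 1 controls only the difference $b(i)-b(j)$. The second lemma removes the other coordinates. Its proof is given in Appendix A.

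**Lemma 3.** *Let $f$ be of type $(\alpha,\beta)$ and let $0<\delta\le1$. For every $Q>0$ there is a function $\rho_Q\colon\mathbb R\to[0,\infty)$ with the following properties. For all $J\ge0$ and all $b$ with $q_i(b)\le Q$,*

$$w_{ij}(b,J)\le\frac{2Jq_i(b)}\delta+\int_y^{y+J}\rho_Q(s)\,ds,\qquad\text{where } y=b(i)-b(j).\tag{6}$$

*Moreover,*

$$\frac1Q\int\rho_Q(s)^2\,ds\le32k\,\delta^{k-1}\min\left\{\frac Q{\delta^k},\frac{\delta^k}Q\right\}^{1/4}.\tag{7}$$

**Theorem 1.** *Let $f$ be of type $(\alpha,\beta)$ with a finite mean. If $0<\gamma\le1/2$ and $\epsilon\sqrt N\le1$, then the regret against an oblivious adversary is at most*

$$\frac B\epsilon+\gamma T+300\sqrt k\;m^2\,\frac{\epsilon^{k/(k+1)}\,T}{N^{1/(2k+2)}}.$$

*Proof.* Let $\delta=(\epsilon\sqrt N)^{1/(k+1)}\le1$. Fix $i\ne j$ and abbreviate $w_t=w_{ij}(b_t,J_t(i))$.

Outside all cells, either $J_t(i)=0$ or $p_t(i)>1/4$. As $f\le1$, we then have $w_t\le J_t(i)\le4\epsilon\le4\epsilon/\delta$.

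Since $\gamma\le1/2$, we always have $q_i(b_t)\le2p_t(i)$, and so $J_t(i)q_i(b_t)\le2\epsilon$. In the cell $A_t(h,l)$ this implies $q_i(b_t)\le\epsilon/h$, and (6) gives

$$w_t\le\frac{4\epsilon}\delta+r(h,l),\qquad r(h,l):=\int_{lh}^{(l+5)h}\rho_{\epsilon/h}(s)\,ds.$$

The numbers $r(h,l)$ are not random. By the Cauchy–Schwarz inequality,

$$\sum_lr(h,l)^2\le25h\int\rho_{\epsilon/h}(s)^2\,ds.$$

The values $Q=\epsilon/h$ form a geometric sequence with ratio two. Over this sequence the last factor of (7) sums to at most $2/(1-2^{-1/4})<13$. Hence

$$\sum_{h,l}r(h,l)^2\le25\cdot32\cdot13\,k\,\epsilon\,\delta^{k-1}=10400\,k\,\epsilon\,\delta^{k-1}.$$

Now we apply the Cauchy–Schwarz inequality over the triples $(t,h,l)$ and use Lemma 1:

$$
\begin{aligned}
\sum_tc_t(i)\,\mathbb Ew_t
&\le\frac{4\epsilon T}\delta+\sum_{t,h,l}c_t(i)\,\mathbb P\big(A_t(h,l)\big)\,r(h,l)\\
&\le\frac{4\epsilon T}\delta+\left(\frac{8T}{\sqrt N}\right)^{1/2}\Big(10400\,k\,\epsilon\,\delta^{k-1}\,T\Big)^{1/2}\\
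&\le300\sqrt k\;\frac{T\delta^k}{\sqrt N}.
\end{aligned}
$$

The last line follows by substituting $\epsilon=\delta^{k+1}/\sqrt N$. Since $\delta^k/\sqrt N=\epsilon^{k/(k+1)}N^{-1/(2k+2)}$, Lemma 2 gives the claim. ∎

### 3.1 Choosing the Parameters

The three terms of Theorem 1 balance at the exponent

$$\theta=\frac{2k+2}{4k+3}.$$

**Corollary 1.** *Fix $m$ and a density of type $(\alpha,\beta)$ with a finite mean. With $\epsilon=T^{-\theta}$ and $\gamma=T^{\theta-1}/2$, the regret against an oblivious adversary is $O(T^\theta)$. In particular, every bounded density with a finite mean can be tuned to give regret $O(T^{6/11})$. For the uniform density, a regret of $O(m^{13/11}T^{6/11})$ is attainable with an absolute constant.*

*Proof.* The stated parameters satisfy the assumptions of Theorem 1. The exponent of $T$ in its last term is $1-\theta(2k+1)/(2k+2)=\theta$. Bounded densities correspond to $k=2$.

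For the uniform density on $[0,1]$ we have $B\le1$. Let $L=m^{13/11}T^{6/11}$. If $L>T/2$, the trivial bound $T$ suffices. Otherwise take $\epsilon=1/L$ and $\gamma=L/T$. The last term is then a constant times $m^{13/6}TL^{-5/6}=L$. ∎

## 4 A Matching Lower Bound

In this section the perturbation has the Beta$(\alpha,\beta)$ distribution on $[0,1]$, with $\alpha,\beta\ge1$. The uniform distribution is the case $\alpha=\beta=1$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\alpha$ and $\beta$. It turns out that a single cost vector, repeated in every round, is enough to match Theorem 1.

**Theorem 2.** *Let $\epsilon>0$ and $\gamma\in[0,1]$ be arbitrary. Put $\bar N=\max\{1,N\}$ and $\delta=\min\{1,\epsilon\sqrt{\bar N}\}^{1/(k+1)}$. There is a $\Delta\in(0,1]$ such that the regret on the constant costs $c_t=(1-\Delta,1,\dots,1)$ is*

$$\gtrsim\ \min\{T,1/\epsilon\}+\gamma T+\frac{T\delta^k}{\sqrt{\bar N}}.\tag{8}$$

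*Proof.* It suffices to obtain each of the three terms with its own $\Delta$. The regret equals $\Delta K$, where $K$ is the expected number of rounds with $i_t\ne1$. We follow the process

$$U_t=1+b_t(1)-b_t(2),\qquad U_1=1.$$

Given the past, the perturbed estimate of expert 2 is below that of expert 1 with probability $\psi(U_t)$, where $\psi(u)=\mathbb P\big(Z_2+(1-Z_1)<u\big)$. The function $\psi$ is nondecreasing and vanishes for $u\le0$. From $F(u/2)\bar F(1-u/2)\le\psi(u)\le F(u)\bar F(1-u)$ we get

$$u^k\lesssim\psi(u)\lesssim u^k\qquad(0\le u\le1).\tag{9}$$

Since $q_2(b_t)\le\psi(U_t)\le1-q_1(b_t)$, we also have

$$p_t(2)\le\frac\gamma m+\psi(U_t),\qquad1-p_t(1)\ge\frac12\max\{\gamma,\psi(U_t)\}.\tag{10}$$

In particular, $K\ge\gamma T/2$ for every $\Delta$, and $\Delta=1$ gives the second term of (8).

For $\Delta=1$, the variable $1-U_t$ is nonnegative with mean at most $\epsilon(t-1)$. So $\mathbb P(U_t\ge1/2)\ge1/2$ as long as $t\le1+1/(4\epsilon)$. Together with (10), this gives the first term.

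For the third term we show that $K\gtrsim T\delta^k$ for some $\Delta\gtrsim1/\sqrt{\bar N}$. Let $H=\sum_{t=1}^T\mathbb P(U_t>\delta)$. By (9) and (10),

$$K\gtrsim\delta^kH.\tag{11}$$

*Case 1: $N\ge1$.* Let $\Delta=\eta/\sqrt N$ for a small constant $\eta\in(0,1)$, and let $\sigma=\epsilon T/\sqrt N$. If $\gamma/m\ge\delta^k$, then $K\ge\gamma T/2\ge T\delta^k$ and we are done. Assume therefore that $\gamma/m<\delta^k$. By (11) it is enough to prove $H\ge\eta^2T/2$.

Suppose that this fails. Then some round $s>T/2$ has $\mathbb P(U_s>\delta)\le\eta^2$. By (2) we can write

$$U_t=1-\epsilon\Delta(t-1)+\xi_t,$$

where $\xi_t$ is a martingale with mean zero and $\mathbb E\xi_t^2\le2\sigma^2$. As $\delta\le1$ and $\epsilon\Delta T=\eta\sigma$, we have $\delta-U_s\le\eta\sigma-\xi_s$. Hence, by the Cauchy–Schwarz inequality,

$$\mathbb E(\delta-U_s)^+\le\eta\sigma-\mathbb E\big(\xi_s\mathbf 1\{U_s\le\delta\}\big)=\eta\sigma+\mathbb E\big(\xi_s\mathbf 1\{U_s>\delta\}\big)\le3\eta\sigma.\tag{12}$$

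Fix a level $y\le\delta$. The process $(y-U_t)^+$ is a submartingale starting from zero. When $y\le U_t\le y+J_t(2)/2$, its conditional expected increment is at least $p_t(2)J_t(2)/2=\epsilon/2$. Thus (12) implies

$$\sum_{t<s}\mathbb P\big(y\le U_t\le y+J_t(2)/2\big)\le\frac{6\eta\sigma}\epsilon=\frac{6\eta T}{\sqrt N}.\tag{13}$$

We next bound the jumps from below on two intervals.

- If $U_t\in[0,\delta]$, then $p_t(2)\lesssim\delta^k$ by (9) and (10). So $J_t(2)\gtrsim\epsilon\delta^{-k}\ge\delta/\sqrt N$.
- If $U_t\in[-5\sigma,0]$, then $p_t(2)=\gamma/m$. So $J_t(2)=\sigma/\sqrt N$.

Each interval can therefore be cut into $\lesssim\sqrt N$ fixed pieces, such that $J_t(2)/2$ is at least the length of a piece whenever $U_t$ lies in it. Applying (13) at the left endpoint of every piece gives

$$\sum_{t<s}\mathbb P(-5\sigma\le U_t\le\delta)\le C\eta T,$$

where $C$ depends only on $\alpha$ and $\beta$. By Chebyshev's inequality, $\mathbb P(U_t<-5\sigma)\le\mathbb P(\xi_t<-4\sigma)\le1/8$. Finally, $N\ge1$ implies $T\ge2$, so that $s-1\ge T/3$. Adding up all possible positions of $U_t$, we get

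$$\frac T3\le s-1\le\frac T8+C\eta T+\frac{\eta^2T}2.$$

This is a contradiction when $\eta$ is small enough.

*Case 2: $N<1$.* Let $\Delta=1/2$. A choice of expert 1 raises $U_t$ by at least $\epsilon/2$, a choice of expert 2 lowers it by $J_t(2)$, and other choices leave it unchanged.

Let $H_0=\sum_{t=1}^T\mathbb P(U_t>0)$. A maximal stretch of consecutive choices of expert 1 contains at most $2\delta/\epsilon+1$ rounds with $0<U_t\le\delta$. The expected number of such stretches is at most $K+1$. Therefore

$$H_0\le H+K+(K+1)(2\delta/\epsilon+1)\lesssim K\delta^{-k}.\tag{14}$$

Here we used (11), the inequality $\delta^{k+1}\le\epsilon$, and the bound $K\ge1/2$, which comes from the first round.

Let $\tau$ be the first round with $U_t\le0$ and $i_t=2$, or $T$ if there is none. Then $\mathbb P(\tau<t)\le(t-1)\gamma/m\le(t-1)/T$ for $t\le T$, so $\mathbb E\tau\ge T/2$.

Assign each round $t\le\tau$ with $U_t\le0$ and $i_t=1$ to the last earlier round $s$ with $U_s>0$. Necessarily $i_s=2$ and $U_{s+1}>-J_s(2)$, and expert 2 is not chosen strictly between $s$ and $t$. Thus at most $2J_s(2)/\epsilon+1\le3/p_s(2)$ rounds are assigned to $s$. It follows that the expected number of assigned rounds is at most $3H_0$.

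Every other round up to $\tau$ has $U_t>0$ or $i_t\ne1$. By (14),

$$T/2\le\mathbb E\tau\le4H_0+K\lesssim K\delta^{-k},$$

as required. ∎

**Corollary 2.** *Fix $m\ge2$ and $\alpha,\beta\ge1$. With the best choice of $\epsilon$ and $\gamma$, the worst-case regret of the Beta$(\alpha,\beta)$ perturbation against an oblivious adversary is*

$$\Theta\big(T^{(2k+2)/(4k+3)}\big).$$

*If $\gamma\le m/T$, and in particular if there are no sampling steps, it is $\Omega(T^{(k+1)/(2k+1)})$ for every $\epsilon$. For the uniform perturbation the two exponents are $6/11$ and $3/5$.*

*Proof.* The upper bound is Corollary 1. The last term of (8) equals

$$T\min\big\{\bar N^{-1/2},\ \epsilon^{k/(k+1)}\bar N^{-1/(2k+2)}\big\}.$$

Let $L=T^\theta$. If $1/\epsilon\ge L$ or $\gamma T\ge L$, one of the first two terms of (8) is at least $L$. Otherwise $\epsilon>1/L$ and $\bar N\le L$, and the last term is at least $TL^{-(2k+1)/(2k+2)}=L$.

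When $\gamma\le m/T$ we have $\bar N=1$. Let $L=T^{(k+1)/(2k+1)}$. Then either $1/\epsilon\ge L$, or the last term is at least $TL^{-k/(k+1)}=L$. ∎

Theorems 1 and 2 with $k=2$ also prove formula (1). At its minimum, $\gamma$ is of the order $T^{-5/11}$ and the hard instance has a gap $\Delta$ of the order $T^{-3/11}$. The critical selection probability $\delta^2$ is of the order $T^{-2/11}$, which is far above $\gamma$. Thus the sampling steps hardly change the importance weights in the critical states. They help by making the still less stable states rare.

### 4.1 The Adaptive Adversary

Kujala and Elomaa [1] ask whether their results carry over to an adaptive adversary. For the improvement found here the answer is negative, even if the algorithm is compared only with an expert that is fixed in advance.

**Theorem 3.** *Fix $m\ge2$ and a Beta$(\alpha,\beta)$ perturbation with $\alpha,\beta\ge1$. For all $\epsilon>0$ and $\gamma\in[0,1]$ there is an adaptive adversary for which*

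$$\mathbb E\sum_{t=1}^T\big(c_t(i_t)-c_t(1)\big)=\Omega\big(T^{(k+1)/(2k+1)}\big),$$

*with a constant that does not depend on $\epsilon$ or $\gamma$.*

The proof is given in Appendix B. The adversary computes the estimates from the past choices and steers them back to the edge after every jump.

The theorem also shows that something like Lemma 1 is needed. The usual analysis, as in [2, 6], bounds the contribution of each round by its maximum over all states. Such a bound applies equally to the quantity in Theorem 3, so for the uniform perturbation it cannot go below $T^{3/5}$.

## 5 Conclusions and Discussion

We have shown that the sampling steps of the bandit FPL can lower its regret by a polynomial factor. With the uniform perturbation, the case that Kujala and Elomaa left unanalyzed, the exact order against an oblivious adversary is $T^{6/11}$. No bounded density with a finite mean has a larger exponent. For the beta densities the exponent is $\frac12+\frac1{8k+6}$, whereas without sampling, or against an adaptive adversary, it is at least $\frac12+\frac1{4k+2}$. Sampling thus removes more than half of the excess over $1/2$, but never all of it.

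Two questions are left open. Our bounds are tight in $T$ for each fixed $m$, but we have not determined the dependence on $m$. We also do not know whether parameters that vary with time can improve the exponent.

## A Proof of Lemma 3

*Proof.* We abbreviate $u=F(z)$ and $v=\bar F(z+s)$, and define

$$\rho_Q(s)=\int\mathbf 1\{u\le\delta^\alpha,\ v\le\delta^\beta\}\,\min\left\{1,\frac Q{uv}\right\}f(z)f(z+s)\,dz.$$

The minimum is read as 1 when $uv=0$.

First we prove (6). Let $V(z)=\prod_{l\ne i,j}\bar F\big(z+b(i)-b(l)\big)$. This is the probability that expert $i$ beats all experts other than $j$, given $Z_i=z$. It is nonincreasing in $z$ and at most one. Writing $q=q_i(b)$, we have

$$q=\int V(z)f(z)\bar F(z+y)\,dz,\qquad w_{ij}(b,J)=\int_y^{y+J}\!\!\int V(z)f(z)f(z+s)\,dz\,ds.\tag{15}$$

Fix $s\ge y$. Then

$$\int V(z)f(z)\,v\,dz\le q,\qquad\int V(z)\,u\,f(z+s)\,dz\le q,\qquad V(z)\,uv\le q\ \text{ for all }z.\tag{16}$$

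The first inequality holds because $\bar F$ is nonincreasing. For the other two, note that $V(z)F(z)\le\int_{-\infty}^zV(z')f(z')\,dz'$. The second inequality then reduces to the first by Fubini's theorem. The third reduces to the first because $\bar F(z+s)\le\bar F(z'+s)$ for $z'\le z$.

We split the inner integral in (15) into three parts.

- Where $v>\delta^\beta$, condition (5) gives $f(z+s)\le v/\delta$. By (16), this part is at most $q/\delta$.
- Where $u>\delta^\alpha$, condition (5) gives $f(z)\le u/\delta$. By (16), this part is also at most $q/\delta$.
- Elsewhere we use $V(z)\le\min\{1,Q/(uv)\}$, which follows from (16) and $q\le Q$. This part is at most $\rho_Q(s)$.

Integrating over $s\in[y,y+J]$ proves (6).

For (7) we bound both the integral and the supremum of $\rho_Q$. Under the measure $f(z)f(z+s)\,dz\,ds$, the variables $u$ and $v$ are independent and uniform on $[0,1]$. Bounding the minimum by $1$ and by $(Q/(uv))^{3/4}$, respectively, gives

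$$\int\rho_Q\le\delta^k,\qquad\int\rho_Q\le16\,Q^{3/4}\delta^{k/4}.\tag{17}$$

We claim that for every $s$,

$$\rho_Q(s)\le\delta^{k-1},\qquad\rho_Q(s)\le2k\,Q^{1-1/k}.\tag{18}$$

For the first bound, note that $f(z)\le\delta^{\alpha-1}$ where $u\le\delta^\alpha$, and that the set where $v\le\delta^\beta$ has measure $\delta^\beta$ under $f(z+s)\,dz$.

For the second bound, consider the points $z$ with $u^{1/\alpha}\ge v^{1/\beta}$. We use $f(z)\le u^{1-1/\alpha}$, together with $\min\{1,x\}\le x^{1-1/\alpha}$ and $\min\{1,x\}\le x$. At these points we get

$$f(z)\min\left\{1,\frac Q{uv}\right\}\le\min\Big\{(Q/v)^{1-1/\alpha},\ Q\,v^{-1-1/\beta}\Big\}.$$

Under $f(z+s)\,dz$ the variable $v$ is uniform on $[0,1]$. With $v_0=Q^{\beta/k}$, these points therefore contribute at most

$$\int_0^{v_0}(Q/v)^{1-1/\alpha}\,dv+\int_{v_0}^\infty Q\,v^{-1-1/\beta}\,dv=(\alpha+\beta)\,Q^{1-1/k}.$$

The remaining points are handled in the same way, with the roles of $(u,\alpha)$ and $(v,\beta)$ exchanged. This proves (18).

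If $Q\ge\delta^k$, the first bounds in (17) and (18) give

$$\frac1Q\int\rho_Q^2\le\delta^{k-1}\,\frac{\delta^k}Q.$$

If $Q\le\delta^k$, the second bounds give

$$\frac1Q\int\rho_Q^2\le32k\,\delta^{k-1}\left(\frac Q{\delta^k}\right)^{3/4-1/k}.$$

As $k\ge2$, the last exponent is at least $1/4$. Thus (7) holds in both cases. ∎

## B Proof of Theorem 3

*Proof.* Let $\psi$ be as in the proof of Theorem 2. Put

$$\delta=\eta\min\{1,\epsilon\}^{1/(k+1)},\qquad P=\frac{\psi(\delta)}{2m}.$$

By (9), we can choose $\eta\in(0,1)$, depending only on $m$, $\alpha$, and $\beta$, so that

$$m\,\psi(\delta)\le\frac14,\qquad2\,\psi(\delta)\left(\frac\delta\epsilon+1\right)\le\frac14.\tag{19}$$

We show that a regret of at least $PT/32$ against expert 1 can be forced. This is of the order $T\min\{1,\epsilon\}^{k/(k+1)}$. By the proof of Theorem 2, the constant costs $(0,1,\dots,1)$ force a regret of the order $\min\{T,1/\epsilon\}$ or more. The larger of these two quantities is $\Omega(T^{(k+1)/(2k+1)})$, as in Corollary 2.

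If $\gamma>P/16$, the same constant costs already give a regret of at least $\gamma T/2\ge PT/32$. So assume that $\gamma\le P/16$.

For $l\ge2$ let $U_t(l)=1+b_t(1)-b_t(l)$. These values start at one, and the adversary can compute them from the past choices. It plays as follows.

- If $\max_lU_t(l)\ge\delta$, the round is *high*, and $c_t=e_l$ for a maximizing $l$. If the algorithm chooses this expert, we speak of a *hit* on $l$.
- Otherwise the round is *low*, and $c_t=e_1$.

Let $K_+$ be the expected number of hits, and let $K_-$ be the expected number of low rounds with $i_t\ne1$. The regret against expert 1 is $K_+-K_-$.

In a high round we have $1-q_1(b_t)\ge\psi(\delta)$. The charged expert $l$ has the smallest estimate among the experts $2,\dots,m$, so by symmetry it has the largest probability among them. Thus $p_t(l)\ge(1-\gamma)\psi(\delta)/m\ge P$. It follows that the expected number of high rounds is at most $K_+/P$. A hit lowers $U_t(l)$ by at most $\epsilon/P$, and nothing else changes in a high round.

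In a low round we have $1-p_t(1)\le\gamma+m\psi(\delta)\le1/2$ by (19). The state stays the same until expert 1 is chosen, and then every $U_t(l)$ rises by at least $\epsilon$. We call the low rounds spent in one state a *wait*. Given that state, a wait has expected length at most two, and it contains in expectation at most $2\big(\gamma+\psi(U_t(l))\big)$ choices of expert $l$.

Fix $l\ge2$. Waits occur only while $U_t(l)<\delta$. Every such period begins with a hit on $l$, which leaves $U_t(l)$ at least $\delta-\epsilon/P$. The period therefore contains at most $1/P+1\le2/P$ waits, and at most $\delta/\epsilon+1$ of them have $U_t(l)>0$. Summing over the periods and over $l$, we get

$$K_-\le K_+\left(\frac{4\gamma}P+2\,\psi(\delta)\Big(\frac\delta\epsilon+1\Big)\right)\le\frac{K_+}2.$$

The same count shows that the expected number of low rounds is at most $4K_+/P$. Hence $T\le5K_+/P$, and the regret is at least $K_+/2\ge PT/10$. ∎
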